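\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Coincidence of autoconjugate representers\\ for maximal monotone operators}
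\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang and Yao proved that the Penot--Z\u{a}linescu representer and the proximal-average representer of a continuous linear monotone operator on a reflexive space are equal, whichever equivalent norm is used to build the latter.

We determine all maximal monotone operators with this property. They are the operators with an autoconjugate Fitzpatrick function and the translates of linear relations whose adjoint has bounded numerical range. For every other operator, the two representers agree only for a nowhere dense set of norms. The proof rests on a rigidity theorem: if the proximal-average representer is unaffected by small changes of the norm, then the graph is affine or the Fitzpatrick function is autoconjugate. We also characterize the linear relations for which the closure of the Penot--Z\u{a}linescu representer is autoconjugate, and we settle two questions left open by Bauschke, Wang and Yao.
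\end{abstract}

\section{Introduction}

Our standing assumptions are that
\[
\text{$X\neq\{0\}$ is a reflexive real Banach space and $A\colon X\To X^*$ is maximal monotone.}
\]
On $Z=X\times X^*$ we use the forms
\[
c(x,x^*)=\scal{x}{x^*}\qquad\text{and}\qquad [(x,x^*),(y,y^*)]=\scal{x}{y^*}+\scal{y}{x^*},
\]
so that $c(z+w)=c(z)+[z,w]+c(w)$. We identify $Z^*$ with $Z$ through $[\cdot,\cdot]$, and we write $h^@(z)=\sup_{w}\,[z,w]-h(w)$ for the corresponding conjugate. A function $h$ is \emph{autoconjugate} if $h^@=h$, and it is a \emph{representer} for $A$ if $\{h=c\}=\gra A$. The Fitzpatrick function of $A$ and its conjugate are
\[
F_A=(c+\iota_{\gra A})^@\qquad\text{and}\qquad P_A=F_A^@.
\]

Two explicit constructions of autoconjugate representers start from
\[
\Psi(u,w)=\tfrac12F_A(u+w)+\tfrac12P_A(u-w).
\]
Let $\cN$ be the set of equivalent norms on $X$, with the topology of uniform convergence on bounded sets. For $\nu\in\cN$ with dual norm $\nu_*$, put $g_\nu(y,y^*)=\frac12\nu(y)^2+\frac12\nu_*(y^*)^2$. With $N=\{0\}\times X^*$, define
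\begin{equation}\label{e:AB}
\cA_A(u)=\inf_{w\in N}\Psi(u,w)\qquad\text{and}\qquad
\cB_A^\nu(u)=\inf_{w\in Z}\Psi(u,w)+g_\nu(w).
\end{equation}

\begin{fact}[Penot--Z\u{a}linescu]\label{f:PZ} {\rm (See \cite{PZ}.)}
If the affine hull of $\dom A$ is closed, then $\cA_A$ is an autoconjugate representer for $A$.
\end{fact}

\begin{fact}[Bauschke--Wang]\label{f:BW} {\rm (See \cite[Theorem~5.7]{BW}.)}
For every $\nu\in\cN$, the function $\cB_A^\nu$ is an autoconjugate representer for $A$.
\end{fact}

The main theorem of \cite{BWY} compares them. In its statement, $q_A(x)=\frac12\scal{x}{Ax}$.

\begin{fact}[Bauschke--Wang--Yao]\label{f:BWY} {\rm (See \cite[Theorem~3.1]{BWY}.)}
If $A\colon X\to X^*$ is continuous and linear, then for every $\nu\in\cN$ both $\cA_A$ and $\cB_A^\nu$ equal
\begin{equation}\label{e:old}
(x,x^*)\mapsto\scal{x}{x^*}+q_A^*(x^*-Ax),
\end{equation}
and so does Ghoussoub's representer.
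\end{fact}

We shall see that \eqref{e:old} is the function
\[
\cC_A=2F_A-c,
\]
which makes sense for every $A$. It was shown in \cite{BWY} that $\cA_A=\cB_A^\nu$ fails for $\partial(-\ln)$ and for an unbounded diagonal operator on $\ell_2$. These examples leave open how far the coincidence extends.

Our main result (Theorem~\ref{t:main}) answers this question. Call $A$ \emph{tame} if $\gra A$ is a translate of the graph of a linear relation $A_0$ whose adjoint has bounded numerical range, that is,
\begin{equation}\label{e:tame}
(\exists\,\kappa\geq0)\ \big(\forall (y,y^*)\in\gra A_0^*\big)\quad \scal{y}{y^*}\leq\kappa\|y\|^2 .
\end{equation}
Tame operators may be unbounded or multivalued, and their domains need not be closed. We prove the following for arbitrary maximal monotone $A$.
\begin{itemize}
\item $\cA_A=\cB_A^\nu$ for all $\nu$ if and only if $A$ is tame or $F_A$ is autoconjugate. In all other cases, equality holds only on a closed nowhere dense set of norms. That set can be nonempty (Example~\ref{ex:product}).
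\item $\cB_A^\nu$ is independent of $\nu$ if and only if $\gra A$ is affine or $F_A$ is autoconjugate.
\item For any one fixed norm, $\cA_A=\cB_A^\nu=\cC_A$ if and only if $A$ is tame.
\end{itemize}
The principal difficulty is necessity in the first two statements (Theorem~\ref{t:rigid}), where no smoothness of $A$ is available.

It was suggested in \cite[Remark~6.6(ii)]{BWY} that $\cA_A^{**}$ might always be autoconjugate. For linear relations this turns out to hold exactly when the quadratic form of $A^*$ is closable (Theorem~\ref{t:closure}), so it fails in general (Example~\ref{ex:deriv}). The question in \cite[Remark~6.6(iii)]{BWY} is answered in Remark~\ref{r:final}.

Several later works are close to ours. In \cite{BWY2}, Bauschke, Wang and Yao computed $P_A$ for linear relations and showed that convex maximal monotone graphs are affine; we use both results. Our counterexample is a continuous analogue of their skew operator in \cite{BWY3}. Operators with linear graphs are also the subject of Yao's thesis \cite{Yao}, which we could not consult and which may contain special cases of the formulas in Theorem~\ref{t:linear}. The condition $F_A=P_A$ says that the Fitzpatrick family of $A$ is a singleton. It holds for normal cone operators \cite{BBBRW} and has been studied by Armeniakos and Daniilidis \cite{AD}. Without reflexivity, $\cB^\nu_A$ need not be autoconjugate \cite[Example~4.12]{ABMY}.

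Section~\ref{s:aux} collects tools, and Section~\ref{s:lin} deals with linear relations. The rigidity theorem is proved in Section~\ref{s:norm} and the main theorem in Section~\ref{s:main}. Section~\ref{s:ex} contains the examples.

When $A$ is understood, we write $F$ and $P$ for $F_A$ and $P_A$. Subdifferentials of functions on $Z$ refer to $[\cdot,\cdot]$, so $v\in\partial h(u)$ means $h(u)+h^@(v)=[u,v]$. We write $g=g_{\|\cdot\|}$ and norm $Z$ by $\|z\|=\sqrt{2g(z)}$. Note that $g_\nu^@=g_\nu\geq|c|$. A set $D\subseteq Z$ is \emph{monotone} if $c\geq0$ on $D-D$.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Fitzpatrick]\label{f:Fitz} {\rm (See \cite{Fit}.)}
We have $c\leq F\leq P$, and both $F$ and $P$ are representers for $A$. Moreover, $P$ is the largest lower semicontinuous convex minorant of $c+\iota_{\gra A}$. In particular, $\dom P\subseteq\overline{\operatorname{conv}}\gra A$.
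\end{fact}

\begin{fact}[Rockafellar--Simons]\label{f:Minty} {\rm (See \cite[Theorem~10.6]{Sim}.)}
Let $D\subseteq Z$ be maximal monotone, $\nu\in\cN$ and $z\in Z$. Then $(g_\nu+c)(z-l)=0$ for some $l\in D$.
\end{fact}

\begin{fact}[Br{\o}ndsted--Rockafellar, Rockafellar]\label{f:sub} {\rm (See \cite[Chapter~3]{Zal}.)}
Let $h$ and $k$ be proper, lower semicontinuous and convex on $Z$. Then $\dom\partial h$ is dense in $\dom h$. If $\gra\partial h\subseteq\gra\partial k$, then $h$ and $k$ differ by a constant.
\end{fact}

\begin{fact}[Fabian--Zaj\'{\i}\v{c}ek--Zizler]\label{f:renorm} {\rm (See \cite{FZZ} and \cite[Sections~II.4 and~VII.2]{DGZ}.)}
Since $X$ is reflexive, the norms $\nu$ for which both $\nu$ and $\nu_*$ are strictly convex are dense in $\cN$.
\end{fact}

For every function $h$ on $Z$ we have $(h^@-c)(z)=\sup_w\,-c(z-w)-(h-c)(w)$. Also,
\begin{equation}\label{e:gap}
\Psi(u,w)=c(u)+c(w)+\tfrac12(F-c)(u+w)+\tfrac12(P-c)(u-w).
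\end{equation}
Hence, if $\gra A$ is translated by a vector, then $F_A-c$, $P_A-c$, $\cA_A-c$, $\cB_A^\nu-c$ and $\cC_A-c$ are all translated by that vector. Identities between these functions for affine graphs therefore reduce to the linear case.

\begin{proposition}\label{p:affine}
Each of the following conditions implies that $\gra A$ is affine.
\begin{enumerate}
\item\label{p:affine:1} $\ran\partial F\subseteq\gra A$.
\item\label{p:affine:2} $\cC_A$ is autoconjugate.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:affine:1}: The set $\ran\partial F=\dom\partial P$ is dense in $\dom P$, and $\gra A$ is a closed subset of $\dom P$. So $\gra A=\dom P$ is convex. By \cite[Theorem~4.2]{BWY2}, a convex maximal monotone graph is affine.

\ref{p:affine:2}: Let $a\in\partial F(p)$ and put $p'=2a-p$. For $z\in Z$ and $\tau>0$,
\[
\cC_A(p+\tau z)\geq\cC_A(p)+\tau[p',z]-\tau^2c(z).
\]
Since $\cC_A$ is convex, letting $\tau\downarrow0$ gives $p'\in\partial\cC_A(p)$. Thus $\cC_A(p)+\cC_A(p')=[p,p']$, that is, $2F(p)+2F(p')=c(p+p')=4c(a)$. Convexity of $F$ yields $F(a)\leq c(a)$, so $a\in\gra A$. Now apply \ref{p:affine:1}.
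\end{proof}

The next result turns a local symmetry of a maximal monotone set into linearity.

\begin{proposition}\label{p:group}
Let $D\subseteq Z$ be maximal monotone with $0\in D$, and let $r>0$. Suppose that $\{z\in D\mid\|z\|<r\}\subseteq S\subseteq D$, and that $\alpha+\beta-\gamma\in S$ whenever $\alpha,\beta,\gamma\in S$ have mutual distances less than $r$. Then $S=D$, and $D$ is a linear subspace.
\end{proposition}

\begin{proof}
If $l\in S$ and $\|l\|<r$, then $\mathbb Zl\subseteq S$. This follows by induction from $-l=0+0-l$ and $(k+1)l=kl+kl-(k-1)l$.

Let $z\in D$, and let $n>4\|z\|/r$ be an integer. Fact~\ref{f:Minty} gives $l\in D$ such that $e=z/n-l$ satisfies $c(e)=-\frac12\|e\|^2$. Since $0\in D$,
\[
0\leq c(l)=c(z/n-e)\leq\tfrac12\|z/n\|^2+\|z/n\|\,\|e\|-\tfrac12\|e\|^2 .
\]
Hence $\|e\|\leq3\|z\|/n$ and $\|l\|\leq4\|z\|/n<r$. So $l\in S$ and $nl\in S\subseteq D$. Monotonicity gives $0\leq c(z-nl)=-\frac12n^2\|e\|^2$, whence $l=z/n$.

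Thus $\mathbb Z(z/n)\subseteq S$ for all large $n$. This shows that $S=D$ and, as $D$ is closed, that $\RR D\subseteq D$. Finally, if $z_1,z_2\in D$, then $z_1/n+z_2/n-0\in D$ for large $n$, so $z_1+z_2\in D$.
\end{proof}

\section{Linear Relations}\label{s:lin}

In this section $L=\gra A$ is a linear subspace, necessarily closed. Put
\[
M=\{m\in Z\mid [m,l]=0\text{ for all }l\in L\}=\gra(-A^*)
\qquad\text{and}\qquad H=F-c .
\]
Then $L=\{z\mid [z,m]=0\text{ for all }m\in M\}$ and $H(z)=\sup_{l\in L}-c(z-l)\geq0$. Since $c+\iota_L$ is lower semicontinuous and convex, we have $P=c+\iota_L$ (see \cite[Proposition~5.5]{BWY2}).

\begin{proposition}\label{p:H}
For $z,z'\in Z$, $l\in L$, $m\in M$ and $\lambda\neq0$, the following hold.
\begin{enumerate}
\item\label{H1} $H(0)=0$, $H(z+l)=H(z)$ and $H(\lambda z)=\lambda^2H(z)$.
\item\label{H2} $H(z+z')+H(z-z')=2H(z)+2H(z')$. Consequently, $H$ is convex and $\sqrt H$ is a seminorm on the linear subspace $\dom H$.
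\item\label{H3} $H(z+m)=H(z)-[z,m]-c(m)$. In particular, $H(m)=-c(m)$.
\item\label{H4} $H(z)=\sup_{m\in M}\,[z,m]+c(m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Items \ref{H1} and \ref{H3} are immediate from the formula for $H$.

\ref{H2}: The form $c$ obeys the parallelogram law, and $(l,l')\mapsto(l+l',l-l')$ is a bijection of $L\times L$. This gives the identity. As $H\geq0$, it follows that $H$ is midpoint convex. Being lower semicontinuous, $H$ is convex.

\ref{H4}: Since $H$ vanishes on $L$, we have $H^@=+\infty$ outside $M$. For $m\in M$, item \ref{H3} gives $H^@(m)=\sup_z\,-c(m)-H(z+m)=-c(m)$. Now use $H=H^{@@}$.
\end{proof}

By \ref{H3}, the relation $A^*$ is monotone. Hence
\[
q(y)=\tfrac12\scal{y}{y^*}\quad\text{for }(y,y^*)\in\gra A^*,\qquad q(y)=+\infty\quad\text{for }y\notin\dom A^*
\]
is a well-defined convex function \cite[Proposition~2.3]{BWY2}. For $m=(y,-y^*)\in M$ we have $-c(m)=2q(y)$. So \ref{H4} gives
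\begin{equation}\label{e:Hq}
H(0,x^*)=(2q)^*(x^*)=\tfrac12q^*(x^*).
\end{equation}

\begin{theorem}\label{t:linear}
Let $\gra A$ be linear and let $\nu\in\cN$. Then
\begin{equation}\label{e:linear}
\cB_A^\nu=\cC_A\qquad\text{and}\qquad\cA_A=\cC_A+\iota_{\dom A\times X^*},
\end{equation}
and $\cC_A(x,x^*)=\scal{x}{x^*}+q^*(x^*-a^*)$ whenever $a^*\in Ax$. Furthermore,
\[
\cA_A=\cB_A^\nu\quad\Leftrightarrow\quad\text{$\cA_A$ is autoconjugate}\quad\Leftrightarrow\quad\text{$A$ is tame.}
\]
\end{theorem}

\begin{proof}
If $l=u-w\in L$, then $H(u+w)=H(2u-l)=4H(u)$. Since $\cC_A=c+2H$, equation \eqref{e:gap} becomes
\[
\Psi(u,w)=\cC_A(u)+c(w)+\iota_L(u-w).
\]
By Fact~\ref{f:Minty}, the minimum of $c+g_\nu$ over $u-L$ is $0$, so $\cB_A^\nu=\cC_A$. Next, $c$ vanishes on $N$, and $u-L$ meets $N$ exactly when $u\in\dom A\times X^*$. This proves \eqref{e:linear}. The formula for $\cC_A$ follows from $H(x,x^*)=H(0,x^*-a^*)$ and \eqref{e:Hq}.

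From $\cA_A\geq\cC_A=\cC_A^@$ we obtain
\begin{equation}\label{e:sandwich}
\cA_A^@\leq\cC_A\leq\cA_A^{@@}\leq\cA_A .
\end{equation}
Thus $\cA_A$ is autoconjugate if and only if $\cA_A=\cC_A$. By \eqref{e:linear}, this means that $\dom H\subseteq L+N$. It remains to show that this inclusion is equivalent to tameness.

Equip $M$ with the seminorm $\rho=\sqrt{-c}$, and let $\pi\colon M\to X$ be the first coordinate map. Tameness says that $\rho$ is bounded on $\{m\in M\mid\|\pi m\|\leq1\}$. By Proposition~\ref{p:H}\ref{H4}, $z\in\dom H$ if and only if the functional $[z,\cdot]$ is $\rho$-bounded on $M$.

Suppose that $A$ is tame and $z\in\dom H$. Then $|[z,m]|\leq\kappa'\|\pi m\|$ on $M$ for some $\kappa'$. The Hahn--Banach theorem gives $x^*\in X^*$ with $[z,m]=\scal{\pi m}{x^*}=[(0,x^*),m]$ for all $m\in M$. Hence $z-(0,x^*)\in L$.

Conversely, suppose that $\dom H\subseteq L+N$, and let $\varphi$ be a $\rho$-bounded linear functional on $M$. Since $\rho\leq\|\cdot\|$, the Hahn--Banach theorem gives $z\in Z$ with $\varphi=[z,\cdot]$ on $M$. Then $z\in\dom H$, so $z\in L+(0,x^*)$ for some $x^*$, and $\varphi=\scal{\pi(\cdot)}{x^*}$. Thus $\{m\in M\mid\|\pi m\|\leq1\}$ is weakly bounded in $(M,\rho)$. By the uniform boundedness principle it is $\rho$-bounded, so $A$ is tame.
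\end{proof}

If $A$ is continuous, then $q=q_A$ and $A$ is tame, so $\cC_A$ is indeed the function \eqref{e:old}. By Fact~\ref{f:PZ} and Theorem~\ref{t:linear}, every maximal monotone linear relation with closed domain is tame as well.

We now consider $\cA_A^{**}=\cA_A^{@@}$. The form $q$ is called \emph{closable} if $q^{**}=q$ on $\dom A^*$.

\begin{theorem}\label{t:closure}
Let $\gra A$ be linear. Then $\cA_A^{**}$ is autoconjugate if and only if $q$ is closable. In that case $\cA_A^{**}=\cB_A^\nu$ for every $\nu\in\cN$.
\end{theorem}

\begin{proof}
By \eqref{e:sandwich}, $\cA_A^{@@}$ is autoconjugate if and only if $\cA_A^@=\cC_A$, and then $\cA_A^{@@}=\cC_A$. Put $N_0=N\cap\dom H$. By \eqref{e:linear}, $\dom\cA_A=L+N_0$, and $\cA_A(l+n)=c(l)+[l,n]+2H(n)$ for $l\in L$ and $n\in N_0$. Taking the supremum over $l$ first, we get
\[
\cA_A^@(z)=\sup_{n\in N_0}F(z-n)+[z,n]-2H(n)=c(z)+\sup_{n\in N_0}H(z-n)-2H(n).
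\]
If $z\notin\dom H$, this equals $+\infty=\cC_A(z)$. If $z\in\dom H$, Proposition~\ref{p:H}\ref{H2} yields
\[
\cA_A^@(z)=\cC_A(z)-\delta(z),\qquad\text{where}\quad\delta(z)=\inf_{n\in N_0}H(z+n).
\]
Here $\sqrt\delta$ is the distance to $N_0$ for the seminorm $\sqrt H$. The subspace $M$ is dense in $\dom H$ for this seminorm, because $\inf_{m\in M}H(z+m)=0$ by Proposition~\ref{p:H}\ref{H3}\&\ref{H4}. Hence $\cA_A^@=\cC_A$ if and only if $\delta$ vanishes on $M$. For $m=(y,-y^*)\in M$, Proposition~\ref{p:H}\ref{H3} and \eqref{e:Hq} give
\[
\delta(m)=2q(y)+\inf_{x^*\in X^*}\big((2q)^*(x^*)-\scal{y}{x^*}\big)=2q(y)-2q^{**}(y).
\]
The result follows.
\end{proof}

\section{Dependence on the Norm}\label{s:norm}

We return to general maximal monotone $A$. In this section we assume that
\[
\text{$\|\cdot\|$ and $\|\cdot\|_*$ are strictly convex.}
\]
Then $g$ is G\^ateaux differentiable, and the duality map $J\colon X\to X^*$ is a strictly monotone bijection. It satisfies $J(\lambda y)=\lambda Jy$ for all real $\lambda$, and $J$ and $J^{-1}$ are the derivatives of $\frac12\|\cdot\|^2$ and $\frac12\|\cdot\|_*^2$.

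Fix $\varepsilon\in\left]0,1\right[$, and let $\cT$ be the set of bounded linear operators $T$ on $X$ with $\|T-\Id\|<\varepsilon$. For $T\in\cT$, the map $\widehat T(y,y^*)=(Ty,(T^*)^{-1}y^*)$ preserves $c$, and the kernel $g_\nu$ of the norm $\nu=\|T\cdot\|$ is $g_T=g\circ\widehat T$. For $\sigma\in\{1,-1\}$, consider the cone
\[
E_T^\sigma=\{w\in Z\mid g_T(w)+\sigma c(w)=0\}=\widehat T^{-1}\big(\gra(-\sigma J)\big).
\]

\begin{proposition}\label{p:E}
Let $T\in\cT$ and $\sigma\in\{1,-1\}$.
\begin{enumerate}
\item\label{E1} If $w,w'\in E_T^\sigma$ are distinct, then $\sigma c(w-w')<0$. In particular, $\sigma c(w)<0$ for $0\neq w\in E_T^\sigma$.
\item\label{E2} If $w\in E_T^\sigma$, then $\partial g_T(w)=\{-\sigma w\}$.
\item\label{E3} If $0\neq w_0\in E_{\Id}^\sigma$, then there is $r>0$ such that every $w$ with $\|w-w_0\|<r$ is nonzero and lies in $E_{T'}^\sigma$ for some $T'\in\cT$.
\item\label{E4} If $g_T(w)\leq g_{T'}(w)$ for all $T'\in\cT$, then $w\in E_T^1\cup E_T^{-1}$.
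\end{enumerate}
\end{proposition}

\begin{proof}
\ref{E1}: This is the strict monotonicity of $J$.

\ref{E2}: We have $g_T(w)+g_T^@(-\sigma w)=-2\sigma c(w)=[w,-\sigma w]$, and $g_T$ is G\^ateaux differentiable.

\ref{E3}: Write $w_0=(y_0,y_0^*)$ and note that $c(w_0)\neq0$. For $w$ near $w_0$, put $(y,y^*)=\sqrt{c(w_0)/c(w)}\,w$ and
\[
T'x=x+\frac{\scal{x}{y^*}}{c(w_0)}\,y_0-\frac{\scal{x}{y_0^*}}{\scal{y}{y_0^*}}\,y .
\]
Then $\|T'-\Id\|\to0$ as $w\to w_0$. Since $\scal{y}{y^*}=c(w_0)$, we have $T'y=y_0$ and $T'^*y_0^*=y^*$. So $\widehat{T'}(y,y^*)=w_0$, and $w\in E_{T'}^\sigma$.

\ref{E4}: Write $\widehat Tw=(y,J\tilde y)$. Take $T'=(\Id+\tau R)T$ with $R=\scal{\cdot}{e^*}e$, where $e\in X$ and $e^*\in X^*$. The derivative of $g_{T'}(w)$ at $\tau=0$ vanishes, which means that $\scal{Ry}{Jy}=\scal{R\tilde y}{J\tilde y}$. As $e^*$ is arbitrary,
\[
\scal{e}{Jy}\,y=\scal{e}{J\tilde y}\,\tilde y\qquad\text{for all }e\in X.
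\]
If $y=0$, the choice $e=\tilde y$ gives $\tilde y=0$. Otherwise, the choice $e=y$ gives $\tilde y=\lambda y$ for some $\lambda$, and then $\lambda^2=1$. In both cases $\tilde y=\pm y$.
\end{proof}

\begin{theorem}[rigidity]\label{t:rigid}
Suppose that $\cB_A^{\|T\cdot\|}$ is the same function $\Phi$ for all $T\in\cT$. Then $F_A$ is autoconjugate or $\gra A$ is affine.
\end{theorem}

\begin{proof}
Put $G=\gra\partial F$ and $e(p,a)=F(p)+P(a)-[p,a]$. Then $e\geq0$, with equality exactly on $G$. Direct expansion shows that, for all $u,v,w,w'\in Z$ and $T\in\cT$,
\begin{multline}\label{e:key}
\big(\Psi(u,w)+g_T(w)\big)+\big(\Psi(v,w')+g_T(w')\big)-[u,v]\\
=\tfrac12e(u+w,v-w')+\tfrac12e(v+w',u-w)+\big(g_T(w)+g_T(w')-[w,w']\big).
\end{multline}
The three terms on the right are nonnegative. By Fact~\ref{f:BW}, the left side is at least $\Phi(u)+\Phi(v)-[u,v]\geq0$.

We say that $(w,\sigma)$ \emph{splits} $(u,v)$ if $w\in E_T^\sigma$ for some $T\in\cT$ and
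\begin{equation}\label{e:split}
(u+w,\,v+\sigma w)\in G\qquad\text{and}\qquad(v-\sigma w,\,u-w)\in G .
\end{equation}

\emph{Claim~1:} If some pair splits $(u,v)$, then $v\in\partial\Phi(u)$. Conversely, if $v\in\partial\Phi(u)$ and $T\in\cT$, then $(u,v)$ is split by a pair $(w,\sigma)$ with $w\in E_T^\sigma$.

For the first assertion, take $w'=-\sigma w$ in \eqref{e:key}. The right side vanishes by Proposition~\ref{p:E}\ref{E2}, so $\Phi(u)+\Phi(v)=[u,v]$.

For the second, note that $\Phi(u)$ and $\Phi(v)$ are finite. The functions $\Psi(u,\cdot)+g_T$ and $\Psi(v,\cdot)+g_T$ are convex, lower semicontinuous and coercive, so they have minimizers $w$ and $w'$. For every $T'\in\cT$,
\[
\Psi(u,w)+g_T(w)=\Phi(u)\leq\Psi(u,w)+g_{T'}(w).
\]
By Proposition~\ref{p:E}\ref{E4}, $w\in E_T^\sigma$ for some $\sigma$. The left side of \eqref{e:key} is zero, hence so is each term on the right. The last term gives $w'=-\sigma w$ by Proposition~\ref{p:E}\ref{E2}, and the other two give \eqref{e:split}.

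\emph{Claim~2:} If $(w,\sigma)$ splits $(u,v)$ and $w\neq0$, then for every $T\in\cT$ there is $w_T\in E_T^\sigma$ such that $(w_T,\sigma)$ splits $(u,v)$.

Claim~1 provides a splitting pair $(w_T,\sigma_T)$ with $w_T\in E_T^{\sigma_T}$. Suppose that $\sigma_T=-\sigma$. Monotonicity of $\partial F$ at the points $(u+w,v+\sigma w)$ and $(u+w_T,v-\sigma w_T)$ gives
\[
0\leq\sigma[w-w_T,\,w+w_T]=2\sigma c(w)+2\sigma_Tc(w_T).
\]
This contradicts Proposition~\ref{p:E}\ref{E1}, and Claim~2 is proved.

\smallskip
From now on, assume that $F$ is not autoconjugate. If $\gra\partial\Phi\subseteq G$, then $\Phi=F$ by Fact~\ref{f:sub}, since both functions equal $c$ on $\gra A$. This is impossible because $\Phi$ is autoconjugate. So there is $(u_0,v_0)\in\gra\partial\Phi\smallsetminus G$. By Claim~1, it is split by a pair $(w_0,\sigma)$ with $w_0\in E_{\Id}^\sigma$, and \eqref{e:split} forces $w_0\neq0$. Fix this $\sigma$, and let $r$ be as in Proposition~\ref{p:E}\ref{E3}. Put
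\[
(p_1,a_1)=(u_0+w_0,\,v_0+\sigma w_0),\qquad(p_2,a_2)=(v_0-\sigma w_0,\,u_0-w_0),
\]
and
\[
U=\{l\in Z\mid(p_1+l,\,a_1+\sigma l)\in G\},\qquad V=\{l\in Z\mid(p_2+\sigma l,\,a_2+l)\in G\}.
\]
Call a set $D$ \emph{$\sigma$-monotone} if $\sigma c\geq0$ on $D-D$. Both $U$ and $V$ contain $0$, and both are $\sigma$-monotone because $\partial F$ is monotone. By Zorn's lemma, $U$ is contained in a maximal $\sigma$-monotone set $L$.

\emph{Claim~3:} Let $\alpha\in U$, $\beta\in V$ and $\gamma\in Z$ have mutual distances less than $r$.
\begin{itemize}
\item[(a)] If $\gamma\in L$, then $\gamma\in U$ and $\alpha+\beta-\gamma\in V$.
\item[(b)] If $\gamma\in V$, then $\alpha+\beta-\gamma\in U$.
\end{itemize}

Put $s=\frac12(\alpha+\beta)$ and $(u,v)=(u_0+s,\,v_0+\sigma s)$. For $w=w_0+t$, condition \eqref{e:split} reads
\begin{equation}\label{e:UV}
s+t\in U\qquad\text{and}\qquad s-t\in V .
\end{equation}
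It holds for $t=\alpha-s$, which has norm less than $r$. By the choice of $r$, Claim~2 therefore applies to $(u,v)$.

Now let $t=\gamma-s$ in case (a), and let $t=s-\gamma$ in case (b). Then $\|t\|<r$, so $w_0+t\in E_T^\sigma$ for some $T\in\cT$. Claim~2 gives $t'$ such that $w_0+t'\in E_T^\sigma$, $s+t'\in U$ and $s-t'\in V$. In case (a), both $s+t$ and $s+t'$ lie in $L$. In case (b), both $s-t$ and $s-t'$ lie in $V$. Either way $\sigma c(t-t')\geq0$, so $t=t'$ by Proposition~\ref{p:E}\ref{E1}. Thus $t$ satisfies \eqref{e:UV}, which is Claim~3.

\emph{Claim~4:} $L$ is a linear subspace contained in $U\cap V$.

Put $S=U\cap V\subseteq L$. Let $z\in L$ with $\|z\|<r$. Claim~3(a) with $(\alpha,\beta,\gamma)=(0,0,z)$ gives $z\in U$. The same claim with $(\alpha,\beta,\gamma)=(z,0,0)$ then gives $z\in V$. So $z\in S$. Moreover, by Claim~3, $\alpha+\beta-\gamma\in S$ whenever $\alpha,\beta,\gamma\in S$ have mutual distances less than $r$. Claim~4 now follows from Proposition~\ref{p:group}, applied to the images of $S$ and $L$ under the isometry $(x,x^*)\mapsto(x,\sigma x^*)$.

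\emph{Claim~5:} $\sigma=1$.

Every $(p,a)\in G$ satisfies $c(p-a)=c(p)+c(a)-[p,a]\leq e(p,a)=0$. If $\sigma=-1$, Claim~4 therefore gives
\[
c(p_1-a_1+2l)\leq0\qquad\text{and}\qquad c(p_2-a_2-2l)\leq0\qquad\text{for all }l\in L.
\]
Since $L$ is a maximal $(-1)$-monotone subspace, it contains $p_1-a_1$ and $p_2-a_2$. It thus contains their sum, which is $4w_0$. Hence $\sigma c(w_0)\geq0$, contrary to Proposition~\ref{p:E}\ref{E1}.

\emph{Claim~6:} $a_1+L\subseteq\gra A$.

Let $l_0\in L$ and put $(p,a)=(p_1+l_0,\,a_1+l_0)$. By Claims~4 and~5, $a+l\in\partial F(p+l)$ for all $l\in L$. So the convex function $\tau\mapsto F(p+\tau l)$ is finite on $\RR$, and $[a,l]+2\tau c(l)$ is a subgradient of it at $\tau$. Integration gives
\[
F(p+l)=F(p)+[a,l]+c(l).
\]
Let $z\in\gra A$. Since $F(p+l)\geq[p+l,z]-c(z)$ for all $l\in L$, we obtain
\[
F(p)-[p,z]+c(z)\geq\sup_{l\in L}\,[z-a,l]-c(l)\geq c(z-a).
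\]
The last inequality is Fact~\ref{f:Fitz} for the maximal monotone set $L$. After rearranging,
\[
[p-a,z]\leq F(p)-c(a).
\]
This inequality extends from $z\in\gra A$ to $z\in\overline{\operatorname{conv}}\gra A$, and in particular to $z=a\in\dom P$. For $z=a$ it says that $P(a)=[p,a]-F(p)\leq c(a)$. Thus $a\in\gra A$, as claimed.

\smallskip
Since $a_1+L$ is maximal monotone, Claim~6 shows that $\gra A=a_1+L$.
\end{proof}

\section{Coincidence}\label{s:main}

The norm of $X$ is again arbitrary.

\begin{theorem}[coincidence]\label{t:main}
Let $A\colon X\To X^*$ be maximal monotone, and set $\cN_A=\{\nu\in\cN\mid\cA_A=\cB_A^\nu\}$.
\begin{enumerate}
\item\label{M1} The following are equivalent.
\begin{itemize}
\item[\rm(a)] The map $\nu\mapsto\cB_A^\nu$ is constant on $\cN$.
\item[\rm(b)] This map is constant on some nonempty open subset of $\cN$.
\item[\rm(c)] $F_A$ is autoconjugate or $\gra A$ is affine.
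\end{itemize}
\item\label{M2} If $F_A$ is autoconjugate or $A$ is tame, then $\cN_A=\cN$. Otherwise $\cN_A$ is closed and nowhere dense, and it is empty when $\gra A$ is affine.
\item\label{M3} For each fixed $\nu\in\cN$,
\[
\cB_A^\nu=\cC_A\ \Leftrightarrow\ \text{$\gra A$ is affine},\qquad\quad
\cA_A=\cB_A^\nu=\cC_A\ \Leftrightarrow\ \text{$A$ is tame}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $F=P$, then $\Psi(u,w)\geq F(u)=\Psi(u,0)$ by convexity, so $\cA_A=\cB_A^\nu=F$ for all $\nu$. If $\gra A$ is affine, then Theorem~\ref{t:linear} and a translation show that $\cB_A^\nu=\cC_A$ for all $\nu$, and that $\cA_A=\cC_A$ exactly when $A$ is tame.

\ref{M1}: We have just proved (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Assume (b). By Fact~\ref{f:renorm}, the open set contains a strictly convex norm $\nu$ with strictly convex dual norm. It also contains $\nu\circ T$ for all $T$ sufficiently close to $\Id$. Theorem~\ref{t:rigid}, applied to $(X,\nu)$, yields (c).

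\ref{M2}: The first paragraph covers the cases in which $F$ is autoconjugate or $\gra A$ is affine. In the remaining case, $\cN_A$ has empty interior by \ref{M1}. To see that it is closed, let $\nu_n\to\nu$ and $u\in Z$. Then $\theta_n^{-1}g_\nu\leq g_{\nu_n}\leq\theta_ng_\nu$ for some $\theta_n\to1$. Since $\Psi(u,\cdot)$ has a continuous affine minorant, the function
\[
\left]0,+\infty\right[\ni\theta\mapsto\inf_{w\in Z}\Psi(u,w)+\theta g_\nu(w)
\]
is either identically $+\infty$, or finite and concave and hence continuous. Therefore $\cB_A^{\nu_n}(u)\to\cB_A^\nu(u)$, and $\cN_A$ is closed.

\ref{M3}: If $\cB_A^\nu=\cC_A$, then $\cC_A$ is autoconjugate, so $\gra A$ is affine by Proposition~\ref{p:affine}\ref{p:affine:2}. The rest follows from the first paragraph.
\end{proof}

For strongly monotone operators, the alternative $F=P$ adds no nonaffine examples. This gives a direct converse to Fact~\ref{f:BWY}.

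\begin{corollary}
Let $A$ be strongly monotone. Then $\cN_A$ has nonempty interior if and only if $A$ is tame. If in addition $\dom A=X$, this happens if and only if $A$ is single-valued, continuous and affine.
\end{corollary}

\begin{proof}
For the first assertion, by Theorem~\ref{t:main}\ref{M2} it suffices to show that $F=P$ forces $\gra A$ to be affine. Write $x_z$ for the first coordinate of $z\in Z$. There is $\mu>0$ such that
\[
c(p)+c(a)\geq[p,a]+\mu\|x_p-x_a\|^2\qquad\text{for all }p,a\in\gra A .
\]
The right side is continuous and convex in each variable separately. Applying Fact~\ref{f:Fitz} in one variable at a time, we get $P(p)+P(a)\geq[p,a]+\mu\|x_p-x_a\|^2$ for all $p,a\in Z$. If $F=P$ and $a\in\partial F(p)$, it follows that $x_p=x_a$. Then
\[
(F-c)(p)+(P-c)(a)=-c(p-a)=0,
\]
so $a\in\gra A$. Proposition~\ref{p:affine}\ref{p:affine:1} now shows that $\gra A$ is affine.

For the second assertion, a monotone linear relation $A_0$ with full domain is single-valued, since $A_00\subseteq(\dom A_0)^\perp$. It is then continuous by the closed graph theorem. Conversely, continuous affine monotone operators are tame.
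\end{proof}

\section{Examples and Remarks}\label{s:ex}

The first example shows that ``nowhere dense'' cannot be replaced by ``empty'' in Theorem~\ref{t:main}\ref{M2}.

\begin{example}\label{ex:product}
Let $X=\RR^2$, and let $A$ be the subdifferential of $(x_1,x_2)\mapsto\frac12x_1^2+\iota_{[0,+\infty[}(x_2)$. Then $\gra A$ is not affine, $F_A$ is not autoconjugate, and the Euclidean norm belongs to $\cN_A$.
\end{example}

\begin{proof}
The operator $A$ is the product of $\Id$ and the normal cone operator of $[0,+\infty[$, so its graph is not affine. The Fitzpatrick functions of the two factors are
\[
\tfrac14(x_1+x_1^*)^2\qquad\text{and}\qquad\iota_{[0,+\infty[}(x_2)+\iota_{]-\infty,0]}(x_2^*).
\]
Only the second is autoconjugate, so their separable sum $F_A$ is not. For the Euclidean norm, both infima in \eqref{e:AB} separate over the two factors. They agree on each factor by Theorem~\ref{t:main}\ref{M2}.
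\end{proof}

\begin{example}\label{ex:deriv}
Let $X=L^2(0,+\infty)$, and let $Ax=x'$ with $\dom A=H_0^1(0,+\infty)$.
\begin{enumerate}
\item\label{X1} $\cA_A=\iota_{\gra A}$ is lower semicontinuous and convex, but not autoconjugate. Thus $\cA_A^{**}$ need not be autoconjugate.
\item\label{X2} The operator $B=\Id+A^*$ is tame, although $\dom B=H^1(0,+\infty)$ is not closed. For every $\nu\in\cN$,
\[
\cA_B(x,x^*)=\cB_B^\nu(x,x^*)=
\begin{cases}
\frac12\|x\|^2+\frac12\|x^*+x'\|^2+\frac12x(0)^2,&\text{if }x\in H^1(0,+\infty);\\
+\infty,&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{example}

\begin{proof}
The operator $A$ is closed, and $A^*y=-y'$ on $H^1(0,+\infty)$. We have $\scal{x}{Ax}=0$ and $\scal{y}{A^*y}=\frac12y(0)^2$. By the Br\'ezis--Browder theorem \cite[Fact~3.1]{BWY2}, a closed monotone linear relation with monotone adjoint is maximal monotone. This applies to $A$ and to $B$.

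\ref{X1}: Here $q(y)=\frac14y(0)^2$ on $H^1(0,+\infty)$. This form vanishes on a dense subspace, so $q^*=\iota_{\{0\}}$ and $q^{**}=0$. Hence $q$ is not closable. Apply Theorems~\ref{t:linear} and~\ref{t:closure}.

\ref{X2}: The quadratic form of $B^*=\Id+A$ is $\frac12\|\cdot\|^2$ on the dense subspace $H_0^1(0,+\infty)$. So $B$ is tame, and the conjugate of this form is $\frac12\|\cdot\|^2$. By Theorem~\ref{t:linear}, both representers equal $\scal{x}{x^*}+\frac12\|x^*-x+x'\|^2$ for $x\in\dom B$, and $+\infty$ elsewhere. Expanding the square and using $-\scal{x}{x'}=\frac12x(0)^2$ gives the formula.
\end{proof}

\begin{remark}\label{r:final}\
\begin{enumerate}
\item Let $B\colon X^*\to X$ be continuous, linear, symmetric, monotone and injective, with dense range different from $X$, and let $A=B^{-1}$. It is asked in \cite[Remark~6.6(iii)]{BWY} whether $\dom q_B^*$ must be strictly larger than $\dom A$. The answer is yes.

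Indeed, if the two sets were equal, then $\cA_A=\cB_A^\nu$ by \cite[Theorem~6.4]{BWY}, so $A=A^*$ would be tame. The Cauchy--Schwarz inequality would then give $|\scal{x}{Ay}|\leq\kappa\|x\|\,\|y\|$ for $x,y\in\dom A$. So the closed, densely defined operator $A$ would be bounded, and $\dom A=X$, a contradiction.
\item In Hilbert space, all the norms $\|T\cdot\|$ in Theorem~\ref{t:rigid} are Hilbertian. Hence Theorem~\ref{t:main} remains true, with the same proof, if $\cN$ is replaced by the set of equivalent Hilbertian norms.
\item When $\gra A$ is not affine and $F_A$ is not autoconjugate, we have shown that $\cN_A$ is nowhere dense, but we have not determined which norms belong to it.
\end{enumerate}
\end{remark}

\end{document}
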